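# Interactive Clustering of Coarsened Linear Functionals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lelkes and Reyzin [20] showed that the $q$ level sets of an unknown linear functional on $GF(q)^n$ can be found with $n$ split and merge queries. We ask what happens when the teacher lumps some level sets together, for instance by separating only the kernel from its complement. For fixed $q=p^\ell$, exponential-time algorithms still need only $O(n)$ queries, and linearization gives a polynomial-time algorithm with $O(n^{\ell(p-1)})$ queries. We prove that in characteristic two this exponent is exactly right for kernels. If learning parity with low noise is hard, no polynomial-time algorithm clusters kernels over $GF(2^\ell)$ with $n^{\ell-\varepsilon}$ queries. Using local pseudorandom generators as well, we show that the exponent is $\Theta(\ell(p-1))$ over every finite field.

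**Keywords:** Interactive clustering · Linear functionals · Learning parity with noise · Query–time tradeoffs

## 1 Introduction

In the clustering model of Balcan and Blum [6], a learner shows partitions of a data set to a teacher, who points to a cluster that should be split or to two that should be merged. One of the few classes known to be tractable in this model is due to Lelkes and Reyzin [20]. If points $x\in GF(q)^n$ are grouped by the value of $v\cdot x$ for an unknown $v$, then $n$ requests and polynomial time suffice.

Their algorithm needs the teacher to distinguish all $q$ values. What if the teacher has a coarser clustering in mind? The simplest case is the *zero test*, with the two clusters $v\cdot x=0$ and $v\cdot x\ne0$. There are now fewer clusters and no more candidate targets than before. The class is also learnable from labeled examples with at most $n$ mistakes. One might therefore expect the problem to be no harder.

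We show that it is much harder, and that its cost depends on the additive group of the field. Write $q=p^\ell$ with $p$ prime, and let

$$D=\ell(p-1).$$

Our results are the following.

- Every coarsening can be clustered in polynomial time with $O(n^D)$ queries. For the zero test this is unconditionally optimal among algorithms that, like the one in [20], never propose an impure cluster. (Section 4)
- In characteristic two, the exponent $D=\ell$ for the zero test is optimal among *all* polynomial-time algorithms, assuming polynomial hardness of low-noise learning parity with noise (LPN). (Sections 5 and 6)
- Over every finite field, the optimal exponent for the zero test is $\Theta(D)$, assuming LPN over $GF(p)$ and local pseudorandom generators. Over prime fields, LPN alone implies that every nontrivial coarsening needs superlinearly many queries. (Section 6)

For example, over $GF(256)$ a polynomial-time learner finds all 256 level sets with $n$ queries, but it needs $n^{8-o(1)}$ queries if the teacher only tells zero from nonzero.

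## 2 The Model

The learner receives a set $S$ of $m$ points, and the teacher holds a target partition of $S$. A subset of $S$ is *pure* if it lies within one target cluster. A query is any partition of $S$. If it is the target, the learner has succeeded. Otherwise the teacher chooses a legal request: `split` for an impure cluster, or `merge` for two clusters whose union is pure. A final output counts as a query. Randomized learners must succeed with probability at least $2/3$ for every sample, target and teacher. Logarithms are binary.

Let $\Pi$ be a partition of $GF(q)$ into $k$ parts, known to the learner. In the class of *$\Pi$-coarsened functionals*, $S\subseteq GF(q)^n$ and the target is given by a vector $v\in GF(q)^n$. Points $x,x'$ share a cluster when $v\cdot x$ and $v\cdot x'$ lie in the same part. Empty clusters are ignored. The partition into singletons gives the class of [20], and the zero test is

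$$\Pi_q^0=\{\{0\},\ GF(q)\setminus\{0\}\}.$$

Unless stated otherwise, $q$ and $\Pi$ are fixed while $n$ and $m$ grow.

**Definition 1.** *The **query exponent** $E(\Pi)$ is the infimum of all $\theta\ge0$ such that some algorithm clusters $\Pi$-coarsened functionals in time $\mathrm{poly}(m,n)$ with $O(n^\theta\,\mathrm{polylog}\,m)$ queries.*

The running time may be a polynomial of any degree. For growing fields we use the notion of efficiency from [20]: a class $C$ must be clustered in time $\mathrm{poly}(k,m,\log|C|)$ with $\mathrm{poly}(k,\log m,\log|C|)$ queries.

## 3 Previous Work

Balcan and Blum [6] gave a generic algorithm for finite classes, and Awasthi and Zadeh [5] reduced its query bound to $O(k\log|C|)$. Emamjomeh-Zadeh and Kempe [12] recovered this bound in a general framework for interactive learning, and Awasthi, Balcan and Voevodski [4] studied local algorithms. Our classes have $|C|\le q^n$, so $O(n)$ queries suffice when time is unlimited. Any exponent above 1 is thus a price of efficient computation.

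The closest work is [20]. Besides the algorithm for linear functionals, it proves hardness for threshold circuits, formulas and automata from superpolynomially secure pseudorandom functions. Those classes are hard to learn even from labeled examples [19]. Kernels are easy to learn: predict "zero" exactly on the span of the zero examples seen so far [16]. So our reduction cannot work by knowing the target labels. We do borrow the counting of transcripts from [20]. Polynomial gaps between efficient and inefficient learners were studied for PAC sample complexity by Decatur, Goldreich and Ron [11].

Our upper bound is a routine linearization, as used for linear disequations by Friedl et al. [13] and for structured noise by Arora and Ge [3]. The corners of Section 4 resemble the obstructions to sparsifying constraint satisfaction problems in [9]. Our first cryptographic construction uses a tree of keys, in the spirit of Goldreich, Goldwasser and Micali [15]. The second takes from Jain, Lin and Sahai [18] the idea of evaluating a local generator on an LPN-encrypted seed. They correct the resulting errors with quadratic terms, whereas we only detect them, with linear ones.

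## 4 Clustering Coarsened Linear Functionals

A coarsened functional becomes an ordinary one in a larger space. Let $x^{(h)}$ be $x$ with every coordinate raised to the power $p^h$, and put

$$\Phi(x)=\bigotimes_{h=0}^{\ell-1}\,(1,x^{(h)})^{\otimes(p-1)}\ \in\ GF(q)^{(n+1)^D}.$$

We run the algorithm of [20] on the lifted points.

**Algorithm 1.** Cluster-Coarsened

```
let U = {0}.
repeat
  output the classes of S under the relation Φ(x) − Φ(x') ∈ U.
  on a merge request, pick x and x' from the two clusters
    and replace U by the span of U and Φ(x) − Φ(x').
until the teacher accepts
```

**Theorem 1.** *For every $\Pi$, Algorithm 1 runs in polynomial time, proposes only pure clusters, and receives at most $(n+1)^D$ requests. Hence $E(\Pi)\le D$.*

*Proof.* Choose $\varphi:GF(q)\to GF(q)$ whose nonempty level sets are the parts of $\Pi$, and write it as a polynomial of degree less than $q$. If $j<q$ has base-$p$ digits $j_h$, then

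$$(v\cdot x)^j=\prod_{h<\ell}\big(v^{(h)}\cdot x^{(h)}\big)^{j_h},$$

which is linear in $\Phi(x)$. So $\varphi(v\cdot x)=W\cdot\Phi(x)$ for some vector $W$.

By induction $W$ is orthogonal to $U$, so all proposed clusters are pure. Every request is therefore a merge, and it increases $\dim U$. Each round takes polynomial time by Gaussian elimination. □

*Remark 1.* If $\Pi$ consists of the cosets of an additive subgroup, then $\varphi$ can be chosen $GF(p)$-linear, so that $\varphi(z)=\sum_{h<\ell}c_hz^{p^h}$. The lift $(x^{(0)},\dots,x^{(\ell-1)})$ then suffices, and there are at most $\ell n$ requests.

All our lower bounds come from the following configuration.

**Definition 2.** *An **$r$-corner** of $\Pi$, for $r\ge1$, is a part $P$ together with field elements $\alpha_0,\dots,\alpha_r$ such that $\alpha_0\notin P$, but $\alpha_0+\sum_{j\in J}\alpha_j\in P$ for every nonempty $J\subseteq[r]$.*

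The zero test has a $D$-corner. Take $P=GF(q)\setminus\{0\}$ and $\alpha_0=0$, and let $\alpha_1,\dots,\alpha_D$ list each element of a $GF(p)$-basis $p-1$ times. By a theorem of Olson [21], no longer sequence has all its nonempty subsums nonzero: $D+1$ is the Davenport constant of the additive group.

**Theorem 2.** *If $\Pi$ has an $r$-corner, every algorithm that never proposes an impure cluster needs $\Omega(n^r)$ queries, whatever its running time.*

*Proof.* Let $N=\lfloor(n-1)/r\rfloor\ge2$. Let $u_1,\dots,u_N$ be the unit vectors of length $N$, and let $\mathbf 1$ be their sum. For $I\in[N]^r$ define, padding with zeros,

$$x_I=\big(\alpha_0,\ \alpha_1(\mathbf 1-u_{I_1}),\dots,\alpha_r(\mathbf 1-u_{I_r})\big),\qquad v_I=(1,u_{I_1},\dots,u_{I_r}).$$

The points $x_I$ are distinct because $\alpha_1,\dots,\alpha_r\neq0$. We have $v_I\cdot x_{I'}=\alpha_0+\sum_{j:I_j\ne I'_j}\alpha_j$. So the target $v_I$ isolates $x_I$ and puts all other points together.

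Let the actual target be $v=0$, which has one cluster. Call a point *touched* once it has belonged to a cluster named in a merge request. While $x_I$ is untouched, all requests are also legal for $v_I$, so the algorithm must keep $x_I$ as a singleton. Each request therefore touches at most two new points. All $N^r$ points must be touched before the target can be proposed. □

So pure algorithms need $\Theta(n^D)$ queries for the zero test, while impure ones need only $O(n)$ given enough time. It remains to see whether impure clusters help in polynomial time.

## 5 From Linear Ciphers to Lower Bounds

Our reduction simulates a teacher who does not know the target. This teacher knows only a random marking of the sample. All unmarked points lie in one target cluster, and most marked points lie outside it. We need the marking to be hidden from the learner, which leads to the following definition.

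Parameters depend on a security parameter $N$. Two distributions are *indistinguishable*, written $\approx$, if every polynomial-size circuit family has advantage $N^{-\omega(1)}$. Efficient procedures may be nonuniform.

**Definition 3.** *An **$r$-cipher** over $GF(p)$ of length $m$ and dimension $d$, where $N\le m,d\le\mathrm{poly}(N)$, is an efficient randomized procedure with input $y\in\{0,1\}^m$. It outputs a key $w\in GF(p)^d$ and a public part consisting of vectors $a_{ij}\in GF(p)^d$ for $i\in[m]$, $j\in[r]$. Writing $f_j(i)=a_{ij}\cdot w$, we require:*

1. *(Soundness) If $y_i=0$, then always $f_j(i)\ne0$ for some $j$.*
2. *(Completeness) For some $\rho=o(1)$, all $y$, and all $i$ with $y_i=1$, we have $f_1(i)=\dots=f_r(i)=0$ with probability at least $1-\rho$.*
3. *(Hiding) There is an efficiently samplable distribution $\mathrm{Sim}$, independent of $y$, such that $(y,\text{public part})\approx(y,\mathrm{Sim})$ for uniform $y$.*

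*The cipher is **Boolean** if every $f_j(i)$ always lies in $\{0,1\}$.*

Given a sample $x_1,\dots,x_m$, call $x_i$ *marked* if $y_i=1$. For an integer $t\ge1$, the strategy $T_y$ answers a query by the first applicable rule below, breaking ties in a fixed way.

1. If a cluster has an unmarked point and at least $t$ marked points, request its split.
2. If two clusters have no marked points, request their merge.
3. Otherwise, *stall*.

A learner with no prior information about $y$ needs almost $m$ queries to make this strategy stall.

**Lemma 1.** *Suppose $y$ is uniform and independent of the sample and of the learner's coins, and $m\ge2$. Then $T_y$ stalls within $Q$ queries with probability at most $m^{2Q}(m+1)\exp(-m/64^t)$.*

*Proof.* Put $\beta=64^{-t}$ and fix a partition. Call a cluster *blank* if it has no marks. Call it *quiet* if it is fully marked or has between $1$ and $t-1$ marks. We claim that a cluster of size $c$ is quiet with probability at most $e^{-\beta c}$.

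If $c\ge4t$, this probability equals $\Pr[\mathrm{Bin}(c,1/2)\le t-1]$, because being fully marked and being blank are equally likely. Hoeffding's inequality bounds it by $e^{-c/8}$. If $c<4t$, the probability is at most

$$1-2^{-c}\le\exp(-16^{-t})\le e^{-\beta c},$$

since $c\le 4^t$. This proves the claim. The probability of being blank is $2^{-c}$, which is also at most $e^{-\beta c}$.

A stall requires all clusters to be quiet, except for at most one blank cluster. Different clusters have independent marks, so the fixed partition causes a stall with probability at most $(m+1)e^{-\beta m}$.

Now fix the sample and the coins. A query has at most $m^2$ possible requests, so at most $m^{2Q}$ partitions can occur among the first $Q$ queries. A union bound finishes the proof. □

To use the lemma we must make the requests of $T_y$ legal. Its merges are safe by soundness. Its splits are riskier, because a cipher's errors can be strongly correlated and may affect all marked points of a cluster. We therefore encrypt the marks several times, and let the target choose a copy for each point by a hash function that the learner never sees.

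**Theorem 3.** *Suppose $\Pi$ has an $r$-corner and there is a Boolean $r$-cipher over $GF(p)$ of length $m$ and dimension $d=O(m^{1/\theta})$, where $\theta>0$. Then $E(\Pi)\ge\theta$.*

*Proof.* **The sample.** Let $L=\lceil\log m\rceil$. Choose distinct $\xi_1,\dots,\xi_m\in GF(p^L)$, and let $z_i\in GF(p)^{L^2}$ be $(1,\xi_i,\dots,\xi_i^{L-1})$ written over $GF(p)$. By the Vandermonde determinant, any $L$ of the $z_i$ are linearly independent.

Let $B=p^\tau$ be the least power of $p$ that is at least $L$. Let $M(z)$ be the vector of all monomials in $z$ of degree at most $\tau(p-1)$. Its length is at most $(L^2+1)^{\tau(p-1)}=m^{o(1)}$.

Given $B$ public parts $(a^b_{ij})$ indexed by $b\in GF(p)^\tau$, define

$$x_i=\Big(\alpha_0,\ z_i,\ \Big(M(z_i)\otimes\sum_{j=1}^r\alpha_ja^b_{ij}\Big)_{b\in GF(p)^\tau}\Big).$$

These are $m$ distinct points of $GF(q)^n$, where $n=d\cdot m^{o(1)}$.

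Suppose $E(\Pi)<\theta$. Then for some $\varepsilon\in(0,1)$, a polynomial-time learner $\mathcal A$ clusters all samples of this size and dimension within $Q=\lfloor m^{1-\varepsilon}\rfloor$ queries, for large $N$. Set

$$t=\lfloor(\varepsilon/12)\log m\rfloor,\qquad \eta=2^{-24/\varepsilon}.$$

Consider the following test. Given $y$ and $B$ public parts, it builds the sample and runs $\mathcal A$ against $T_y$ for at most $Q$ queries, within the time bound of $\mathcal A$. It accepts exactly if $T_y$ stalls.

**Simulated public parts.** Let $y$ be uniform and draw the public parts independently from $\mathrm{Sim}$. Since $m/64^t\ge m^{1-\varepsilon/2}$, Lemma 1 shows that the test accepts with probability $o(1)$.

**Real public parts.** Now let the public parts come from $B$ independent encryptions of a uniform $y$, with keys $w^b$. For the analysis only, draw a uniform matrix $H\in GF(p)^{\tau\times L^2}$. The indicator of $Hz=b$ is

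$$\prod_{h=1}^{\tau}\big(1-((Hz)_h-b_h)^{p-1}\big),$$

so it equals $g_b\cdot M(z)$ for some vector $g_b$. Take the target $v=(1,0,(g_b\otimes w^b)_b)$. Then

$$v\cdot x_i=\alpha_0+\sum_{j=1}^r\alpha_jf_j^{\,b}(i),\qquad\text{where } b=Hz_i.$$

The cipher is Boolean and the $\alpha_j$ form a corner. So $v\cdot x_i$ lies outside $P$ exactly when all $r$ values $f^b_j(i)$ vanish. By soundness, all unmarked points belong to the cluster of $P$. Every merge request of $T_y$ is therefore legal.

Say that copy $b$ *fails* at a marked index $i$ if some $f^b_j(i)$ is nonzero. Given $y$, the probability that at least $\eta B$ copies fail at $i$ is at most

$$2^B\rho^{\eta B}\le4^{-B}\le m^{-2}$$

for large $N$. So with probability $1-o(1)$, fewer than $\eta B$ copies fail at each marked index.

Fix $y$ and encryptions with this property, and fix the coins of $\mathcal A$. This determines the whole run against $T_y$, since neither the sample nor $T_y$ depends on $H$. For each split request in the run, choose $t$ marked points of the named cluster. Their values $Hz_i$ are independent and uniform, since $t\le L$. Unless all $t$ select failing copies, one of these points lies outside the cluster of $P$, and the split is legal. Hence all requests are legal except with probability at most

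$$Q\eta^t\le Q/(\eta m^2)=o(1).$$

Let $T^*$ be the legal teacher for $v$ that follows $T_y$ whenever $T_y$ makes a legal request, and otherwise gives any legal answer. The learner succeeds against $T^*$ with probability at least $2/3$. If the run against $T_y$ has no stall and no illegal request, then it is also the run against $T^*$, and none of its queries is the target. Thus the test accepts with probability at least $2/3-o(1)$.

The test distinguishes the two cases with constant advantage. Replacing the $B$ public parts one at a time gives advantage $\Omega(1/B)$ against a single encryption, which contradicts hiding. □

## 6 Cryptographic Lower Bounds for Coarsened Functionals

We now construct ciphers whose length is a large power of their dimension. We first state the assumption.

For a constant $\delta\in(0,1)$, the assumption $\mathrm{LPN}(p,\delta)$ says that for every polynomial $R=R(\lambda)$, the pair $(A,As+e)$ is indistinguishable from uniform. Here $A\in GF(p)^{R\times\lambda}$ and $s\in GF(p)^\lambda$ are uniform. Each entry of $e$ is independently a uniform nonzero element with probability $\lambda^{-\delta}$, and is zero otherwise. By *low-noise LPN over $GF(p)$* we mean that $\mathrm{LPN}(p,\delta)$ holds for every $\delta\in(0,1)$.

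The cryptographic use of LPN goes back to [7], inverse-polynomial noise to [1], and larger fields appear in [17,18]. For $p=2$, our assumption follows, by adding noise, from hardness at the noise rate $\log^2\lambda/\lambda$ used in [8].

The main step multiplies the length of a cipher while barely changing its dimension. We take many independent instances and encrypt their keys under one master key. The noise is so sparse that most keys decrypt with no error at all. One extra linear form flags the instances whose keys do not. The flags become part of the new key, so the step can be repeated.

**Lemma 2.** *Assume low-noise LPN over $GF(p)$. Suppose there is an $r$-cipher of length $m$ and dimension $d$. Let $\gamma>0$ be constant, let $\lambda=\lceil d^{1+\gamma}\rceil$, and let $1\le J\le\mathrm{poly}(N)$. Then there is an $(r+1)$-cipher of length $Jm$ and dimension $1+\lambda+J$. Its first $r$ forms use only the first $1+\lambda$ key coordinates, and its last form always takes values in $\{0,1\}$.*

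*Proof.* Put $\delta=(1+\gamma/2)/(1+\gamma)$. Divide the input into pieces $y^1,\dots,y^J$ of length $m$. Encrypt them independently with the given cipher, obtaining keys $w^c$ and public vectors $a^c_{ij}$ for $c\in[J]$.

Draw a uniform $s\in GF(p)^\lambda$. For each $c$, draw a uniform $A^c\in GF(p)^{d\times\lambda}$ and noise $e^c\in GF(p)^d$ of rate $\lambda^{-\delta}$, and set

$$u^c=A^cs+e^c+w^c.$$

Let $\chi_c=1$ if $e^c\ne0$, and $\chi_c=0$ otherwise. The new key is $(1,s,\chi_1,\dots,\chi_J)$. The forms at position $(c,i)$ are

$$f_j(c,i)=a^c_{ij}\cdot(u^c-A^cs)\quad(j\le r),\qquad f_{r+1}(c,i)=\chi_c.$$

They are linear in the new key. Their coefficient vectors, which make up the new public part, are computed from the $a^c_{ij}$, $A^c$ and $u^c$ alone.

If $\chi_c=1$, the last form is nonzero. If $\chi_c=0$, then $u^c-A^cs=w^c$, so the first $r$ forms have their old values. This proves soundness. It also shows that the completeness error grows by at most

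$$\Pr[e^c\ne0]\le d\lambda^{-\delta}\le d^{-\gamma/2}=o(1).$$

For hiding, apply $\mathrm{LPN}(p,\delta)$ with $Jd$ rows to replace all the vectors $A^cs+e^c$ by uniform ones. The reduction generates $y$ and the old encryptions itself. After this change, the pairs $(A^c,u^c)$ are uniform and independent of $y$ and of the old encryptions. The new public part is then an efficient function of the old public parts and fresh randomness. A hybrid argument over $c$ replaces the old public parts by simulated ones, and the result is independent of $y$. □

**Theorem 4.** *Assume low-noise LPN over $GF(p)$. If $\Pi$ has an $r$-corner, then*

$$E(\Pi)\ge1+\frac{r-1}{p-1}.$$

*Proof.* There is a Boolean 1-cipher of length and dimension $N$: the key is $\mathbf 1-y$, and $a_{i1}$ is the $i$th unit vector. By Theorem 3, this settles the case $r=1$.

Let $r\ge2$ and $\gamma>0$. Starting from this cipher, apply Lemma 2 with $J=N$ a total of $r-2$ times. This gives an $(r-1)$-cipher of length $N^{r-1}$ and dimension $O(N^{(1+\gamma)^{r-2}})$. Apply the lemma once more with $J=N^{p-1}$. We obtain an $r$-cipher with key $(1,s,\chi)$, where

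$$m=N^{r+p-2},\qquad s\in GF(p)^\lambda,\qquad\lambda=O\big(N^{(1+\gamma)^{r-1}}\big).$$

The last form is already Boolean. Replace every other form by its $(p-1)$th power. This power is Boolean, has the same zeros, and is linear in $(1,s)^{\otimes(p-1)}$. Its coefficients are computed from the old public part, so hiding is preserved. The result is a Boolean $r$-cipher of dimension

$$(1+\lambda)^{p-1}+N^{p-1}=O\big(N^{(p-1)(1+\gamma)^{r-1}}\big).$$

Theorem 3 gives

$$E(\Pi)\ge\frac{r+p-2}{(p-1)(1+\gamma)^{r-1}},$$

and we let $\gamma\to0$. □

In characteristic two this meets the upper bound, which gives our main result.

**Corollary 1.** *Assume low-noise LPN over $GF(2)$. Then for every $\ell\ge1$,*

$$E(\Pi^0_{2^\ell})=\ell.$$

*Moreover, if $\ell(n)\le n$ tends to infinity, however slowly, then the zero test over $GF(2^{\ell(n)})$ has no efficient clustering algorithm.*

*Proof.* Here $D=\ell$ and the zero test has an $\ell$-corner, so the equality follows from Theorems 1 and 4.

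For the second claim, $k=2$ and $\log|C|\le n^2$. An efficient algorithm would therefore take time $\mathrm{poly}(m,n)$ and make $O(n^\theta\,\mathrm{polylog}\,m)$ queries for some constant $\theta$. Fix an integer $r>\theta$. The zero test has an $r$-corner for all large $n$. The proof of Theorem 3 needs only that $p$ and $r$ are fixed and that field elements have polynomial-length representations. It thus applies to the ciphers of Theorem 4 and rules the algorithm out. □

Theorem 4 also shows how special the linear query bound of [20] is.

**Corollary 2.** *Assume low-noise LPN over $GF(p)$, and suppose that $q$ is prime or that $k=2$. If $\Pi$ consists of the cosets of an additive subgroup, then $E(\Pi)\le1$. Otherwise $E(\Pi)\ge p/(p-1)$.*

*Proof.* The first claim is Remark 1. For the second, we show that some part is not a coset of any subgroup. If $q$ is prime, the only cosets are singletons and the whole field, so a partition into cosets falls under the first claim. If two cosets partition $GF(q)$, their sizes satisfy $p^a+p^b=p^\ell$. This forces $p=2$ and $a=b=\ell-1$, so they are cosets of the same subgroup.

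Let $P$ be a part that is not a coset. Then $P$ is not closed under $(x,y,z)\mapsto x+y-z$. Choose $x,y,z\in P$ with $\alpha_0=x+y-z\notin P$, and put $\alpha_1=z-y$ and $\alpha_2=z-x$. The three required sums are $x$, $y$ and $z$. This is a 2-corner, so Theorem 4 applies. □

In particular, over an odd prime field, lumping together just two of the level sets already makes the query complexity superlinear.

For large $p$, Theorem 4 is far from the upper bound, because making the forms Boolean is expensive. A second construction avoids this cost. A pseudorandom generator has *locality* $r$ if each output bit depends on at most $r$ seed bits.

**Theorem 5.** *Assume $\mathrm{LPN}(p,\delta)$ for some $\delta\in(0,1)$. Suppose there is a pseudorandom generator $G:\{0,1\}^N\to\{0,1\}^m$ of locality $r-1$, where $m=\lceil N^\sigma\rceil$ and $\sigma>1$. If $\Pi$ has an $r$-corner, then $E(\Pi)\ge\sigma$.*

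*Proof.* By Theorem 3, it suffices to build a Boolean $r$-cipher of length $m$ and dimension $O(N)$. Let $\lambda=\lfloor N^{1/(rp)}\rfloor$. Draw a uniform seed $\zeta\in\{0,1\}^N$, and draw $A,s,e$ as in $\mathrm{LPN}(p,\delta)$ with $N$ rows. Put

$$y'=y\oplus G(\zeta),\qquad u=As+e+\zeta.$$

For $c\in[N]$, let $\chi_c\in\{0,1\}$ indicate that $e_c\ne0$, and let $\tilde\zeta_c\in\{0,1\}$ indicate that $(u-As)_c=1$. If output $i$ of $G$ reads the positions $c_1,\dots,c_{r-1}$, define

$$f_j(i)=\chi_{c_j}\quad(j<r),\qquad f_r(i)=1-\big(y'_i\oplus G_i(\tilde\zeta)\big).$$

All these values are Boolean.

The value $f_r(i)$ is a function of $r-1$ coordinates of $u-As$. Hence it is a polynomial in $s$ of degree at most $(r-1)(p-1)$, with coefficients computable from $(A,u,y')$. Let the key consist of $\chi$ and all monomials in $s$ up to this degree. Every form is then linear in the key, and the dimension is at most

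$$N+(\lambda+1)^{(r-1)(p-1)}=O(N).$$

If the first $r-1$ forms vanish at $i$, then $\tilde\zeta$ agrees with $\zeta$ on the positions read, so $f_r(i)=1-y_i$. This gives soundness, and completeness with error at most $r\lambda^{-\delta}$.

For hiding, LPN lets us replace $u$ by a uniform vector. The seed then appears only through $G(\zeta)$, so pseudorandomness lets us replace $y'$ by a uniform string independent of $y$. □

The XOR-MAJ instantiation of Goldreich's generator [14], proposed by Applebaum and Lovett [2], is conjectured to reach output length $N^\sigma$ with locality $O(\sigma)$. See [10] for a discussion and for applications to learning.

**Corollary 3.** *Assume that for every $\sigma>1$ there is a pseudorandom generator with output length $\lceil N^\sigma\rceil$ and locality $O(\sigma)$. Assume also that for every prime $p$, $\mathrm{LPN}(p,\delta)$ holds for some $\delta$. Then there is an absolute constant $c>0$ such that for every $q=p^\ell$,*

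$$c\,\ell(p-1)\le E(\Pi_q^0)\le\ell(p-1).$$

*Proof.* The upper bound is Theorem 1. When $D$ exceeds a suitable constant, apply Theorem 5 to the $D$-corner with $\sigma=\Omega(D)$. For the remaining values of $D$, use $E(\Pi_q^0)\ge1$. This is the case $r=1$ of Theorem 4, whose proof needs no assumption. □

## 7 Conclusion

Coarsening the level sets of a linear functional keeps the information-theoretic query complexity linear, but it can raise the polynomial-time query complexity to any integer power of $n$. For kernels in characteristic two, we determined this power exactly under low-noise LPN. There, split requests reduce the number of queries from $\Theta(n^\ell)$ to $O(n)$ for an unbounded learner, yet they do not lower the exponent for a polynomial-time one. In odd characteristic we determined the exponent only up to an absolute constant factor, and under an additional assumption.

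Two questions remain.

1. Is $E(\Pi_q^0)=\ell(p-1)$ for odd $p$? For $q=3$, our bounds are $3/2$ and $2$.
2. Which partitions of a non-prime field have exponent 1? By Theorem 4, every part must be a coset. Our results leave open the case of cosets of different subgroups.
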